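\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Jn}{\hat J_n}
\newcommand{\conv}{\overline{\operatorname{conv}}}

\title{\textbf{The Landscape of Wide Sigmoid Networks:\\ Sharp Uniform Convergence Below the Product of Norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniform convergence of the empirical risk for $l$-layer networks whose weight matrices have Frobenius norm at most $r$. For sigmoid networks with $r>4$ and $n$ samples, Zhou and Feng obtained the rate $(r/4)^l/\sqrt n$ times a polynomial in the network size. Later bounds keep a product of norms, depend on the width, or need small Jacobians. We prove a bound that does none of these. It holds for all weights simultaneously, and depends on the weights only through the norms of the centered activations on the sample. If these norms and the input dimension are polynomial in $l$, the rate is
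\[
(r/4)^{(1/3+o(1))\,l/\log_3 l}\big/\sqrt n
\]
at every width. A lower bound for Gaussian inputs shows that this subexponential rate is optimal, including the constant $1/3$. Another shows that without control of the activations the dependence on depth is exponential. We also bound the deviations of the gradient and Hessian, transfer non-degenerate stationary points to the population risk, and give the optimal rate for deep linear networks.
\end{abstract}

\section{Introduction}
A network is trained on a finite sample and then used on the distribution behind that sample. Uniform convergence asks when the two resulting landscapes agree. For deep networks, the central issue is how the required sample size grows with depth and width.

Let $w$ collect the $d$ weights of an $l$-layer network with widths $d_0,\dots,d_l$, and let $f(w,x,y)$ be its squared loss. Given i.i.d.\ samples $(x_i,y_i)$, the \emph{population risk} and the \emph{empirical risk} are
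\[
J(w)=\EE f(w,x,y),\qquad \Jn(w)=\frac1n\sum_{i=1}^n f(w,x_i,y_i).
\]
Zhou and Feng~\cite{ZF} bounded $|\Jn-J|$ uniformly over the set $\Omega$ on which every weight matrix has Frobenius norm at most $r$. With $c_d=\max_j d_j$, and with the scales of the data and the residuals held fixed, their Theorems 1 and 4 give the rates
\begin{equation}\label{eq:old}
r^{2l}\sqrt{\frac{d_l\,d\log(nl)}{n}}\quad\text{(linear)},\qquad
\Big(\frac r4\Big)^{l-1}\sqrt{\frac{l\,c_d\,d\log(nl)}{n}}\quad\text{(sigmoid, $r\ge4$)}.
\end{equation}

For linear networks the exponential factor is necessary, and we give the optimal dimension factor. Our main result concerns sigmoid networks. \emph{For every integer $s$, the product $(r/4)^l$ can be replaced by its $s$-th root, with no dependence on the hidden widths.} The price is a polynomial of degree $O(g^s)$ in $l$, $r$, $d_0$ and the norms of the centered activations on the sample. Here $g$ is any number above $3^{1/3}$. Optimizing $s$ gives the rate in the abstract, and an explicit family of networks attains it.

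\section{Related Work}
Uniform bounds for deep networks fall into three groups. The first controls norms of the weights~\cite{NTS,BFT}. Width-independent bounds under Frobenius constraints were sharpened for homogeneous activations by Golowich et al.~\cite{GRS} and Sellke~\cite{Se}. General Lipschitz activations were treated by Vardi et al.~\cite{VSS} for one hidden layer and by Magen and Shamir~\cite{MS} for deep networks. Recently, Nakhleh and Nowak~\cite{NN} obtained path-norm bounds for non-homogeneous activations, and Shamir~\cite{Sh} obtained a width-independent bound in which only the operator norms are multiplied across all layers. On $\Omega$, all these bounds retain the full product of norms.

The second group counts parameters~\cite{AB,LS}. The product of norms then enters through its logarithm, but the rate contains $\sqrt d$ and becomes vacuous as the width grows.

The third group uses properties of the trained network~\cite{Ar,NK}. The closest work is that of Wei and Ma~\cite{WM}, whose bound is polynomial in the hidden-layer norms \emph{and} the interlayer Jacobian norms on the sample. The Jacobians can be exponentially large even when all activations are small. Suzuki et al.~\cite{SAN} derive bounds from an assumed spectral decay of the weights and hidden covariances, whereas we prove the decay that we need. For width-independent compression, see also Wang et al.~\cite{WWZ}. Uniform convergence of derivatives was developed by Mei et al.~\cite{MBM} and Foster et al.~\cite{FSS}.

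To our knowledge, no earlier bound is both width-independent and subexponential in depth when only the activations are controlled. Our proofs borrow several devices. The soft cutoff of the loss comes from~\cite{WM}. Tensor-power expansions of activations appear in~\cite{ZLJ,VSS}. Keeping both forward and backward directions is the idea of balanced truncation~\cite{Mo}. The lower bound uses the multiplication gadget and product trees of~\cite{LTR,RT}.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive constants that may change from line to line. They are universal unless a dependence is indicated. Throughout, $\varepsilon\in(0,1)$.

A network has $l\ge2$ weight matrices $W^{(j)}\in\RR^{d_j\times d_{j-1}}$, and
\[
d=\sum_j d_jd_{j-1},\qquad \Omega=\{w:\|W^{(j)}\|_F\le r\text{ for all }j\}.
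\]
Starting from $v^{(0)}=x$, layer $j$ forms $u^{(j)}=W^{(j)}v^{(j-1)}$.

\textbf{Deep linear neural networks:} $v^{(j)}=u^{(j)}$.

\textbf{Deep nonlinear neural networks:} $v^{(j)}=\sigma(u^{(j)})$ entrywise, where $\sigma(a)=1/(1+e^{-a})$.

\noindent In both cases $f(w,x,y)=\frac12\|v^{(l)}-y\|^2$. The following assumption covers both input models of~\cite{ZF}.

\begin{assum}\label{as:x}
For some $\tau>0$ and all $\lambda\in\RR^{d_0}$, $\EE\exp\langle\lambda,x\rangle\le\exp(\tau^2\|\lambda\|^2/2)$.
\end{assum}

\section{Results for Deep Linear Neural Networks}
The linear case reduces to covariance estimation and yields to the variational method of~\cite{CG,Zh}. It needs no new technique, and serves as a comparison for the nonlinear case.

\begin{thm}\label{thm:lin}
Suppose the network is linear, Assumption~\ref{as:x} holds, $\|x\|\le r_x$ and $\|y\|\le r_y$, where $r_x,r_y>0$. Let $d_*=\min(d_0,\lceil r_x^2/\tau^2\rceil)$. If $n\ge d_*+\log(2/\varepsilon)$, then with probability at least $1-\varepsilon$,
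\[
\sup_{w\in\Omega}|\Jn(w)-J(w)|\le C(\tau r^l+r_y)^2\sqrt{\frac{d_*+\log(2/\varepsilon)}{n}}.
\]
If $d_0\ge2$ and $r_x^2\ge2\tau^2$, then for some admissible distribution the supremum has expectation at least $c\tau^2r^{2l}\sqrt{d_*/n}$.
\end{thm}

Thus $d_l\,d\log(nl)$ in~\eqref{eq:old} improves to $d_*\le d_0$, and the leading term cannot be reduced further.

\section{Results for Deep Nonlinear Neural Networks}
\begin{assum}\label{as:s}
The activations are sigmoid functions, $y\in[0,1]^{d_l}$, and $\rho:=r/4\ge1$.
\end{assum}
A radius $r<4$ is covered by enlarging it to $4$. The label may depend on the input in any way.

\begin{defn}{\bf(Spread)}
The spread of the network $w$ at an input $x$, and on the sample, is
\[
m_w(x)=\max_{1\le j\le l}\|v^{(j)}(x)-v^{(j)}(0)\|,\qquad \hat m_n(w)=\max_{i\le n}m_w(x_i).
\]
\end{defn}
The spread is computed by forward passes alone. Centering at the input $0$ removes the offset $\sigma(0)=1/2$, whose norm would grow with the width. Put
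\[
\Theta(w)=l\,r\,d_0(1+\tau)(1+\hat m_n(w)),\qquad \kappa=8l^2\rho^l(1+\tau)\sqrt{c_d}.
\]

\subsection{Uniform Convergence of Empirical Risk}
\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:x} and~\ref{as:s} hold. For each $g>3^{1/3}$ there is a constant $C_g$, depending only on $g$, with the following property. Let
\begin{equation}\label{eq:D}
D(w)=\min\Big\{d\log\kappa,\ \min_{s=1,2,\dots}\Theta(w)^{C_gg^s}\rho^{2l/s}\Big\}.
\end{equation}
Then for every $n\ge1$, with probability at least $1-\varepsilon$,
\[
|\Jn(w)-J(w)|\le C d_l\sqrt{\frac{D(w)+\log(1/\varepsilon)}{n}}\qquad\text{for all }w\in\Omega.
\]
\end{thm}

Since the bound holds on all of $\Omega$, it controls the generalization error of any training algorithm with output in $\Omega$. The first entry of~\eqref{eq:D} is classical parameter counting. The second entry is new, and it involves neither hidden widths nor Jacobians. Optimizing it gives the following rate.

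\begin{cor}\label{cor:rate}
Suppose Assumptions~\ref{as:x} and~\ref{as:s} hold. Fix $r>4$, $\tau$, $d_l$, $\varepsilon$ and $\delta>0$, and let $1\le\Lambda=o(l)$. For all large $l$, all hidden widths and all $n$, with probability at least $1-\varepsilon$, every $w\in\Omega$ with $\log\Theta(w)\le\Lambda$ satisfies
\[
|\Jn(w)-J(w)|\le\rho^{(1/3+\delta)\,l/\log_3(l/\Lambda)}\big/\sqrt n .
\]
\end{cor}

In particular, $e^{o(l)}$ samples suffice whenever the input dimension and the spread are $e^{o(l)}$. Bounds based on the product of norms ask for at least $\rho^{2l}$ samples.

\subsection{Optimality of the Convergence Rate}
\begin{thm}\label{thm:low}
Fix $r>4$, $\tau>0$ and $\delta\in(0,1/3)$. Let $d_0\ge l$, $\log d_0=o(l)$, $d_l=1$, $x\sim\mathcal N(0,\tau^2I)$ and $y=0$. For all large $l$ there are hidden widths and a set $\Omega'\subset\Omega$ of sigmoid networks, with spread at most $\sqrt{d_0}$ at every input, such that for every $n\ge1$,
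\[
\EE\sup_{w\in\Omega'}|\Jn(w)-J(w)|\ge c_{r,\delta}\min\Big\{1,\ \rho^{(1/3-\delta)\,l/\log_3(l/\log d_0)}\big/\sqrt n\Big\}.
\]
\end{thm}

These networks have $\log\Theta(w)=O(\log d_0)$, so Theorem~\ref{thm:low} matches Corollary~\ref{cor:rate}. It follows that Theorem~\ref{thm:main} fails for every $1<g<3^{1/3}$. The next result shows that the spread cannot be dropped from the bound.

\begin{thm}\label{thm:spread}
Fix $r>4$ and $\tau>0$. Let $d_0=d_l=1$ and $x\sim\mathcal N(0,\tau^2)$, and let $y$ be uniform on $\{0,1\}$ and independent of $x$. If $l$ is large, $n\le\rho^{l/10}$ and the sigmoid layers are wide enough, then $\sup_{\Omega}|\Jn-J|\ge c_r$ with probability at least $1/2$.
\end{thm}

So the worst case over $\Omega$ at unbounded width is exponential in depth. In subexponential input dimension, Corollary~\ref{cor:rate} shows that only networks with exponentially large spread can cause this.

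\subsection{Uniform Convergence of Gradient and Stationary Points}
\begin{thm}\label{thm:grad}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\varepsilon$, for all $w\in\Omega$ and $k=1,2$,
\[
\|\nabla^k\Jn(w)-\nabla^kJ(w)\|\le\epsilon_k(w):=Cd_l\kappa^k\log(2/\varepsilon)\sqrt{D(w)/n}.
\]
\end{thm}

In the regime of Corollary~\ref{cor:rate}, the gradient rate is $\rho^{l+o(l)}\sqrt{c_d/n}$. The rate in~\cite[Theorem 5]{ZF} is at least of order $\rho^{2l-2}d/\sqrt n$.

\begin{cor}\label{cor:stat}
On the event of Theorem~\ref{thm:grad}, let $\hat w\in\Omega$ be a stationary point of $\Jn$ whose Hessian eigenvalues all have absolute value at least $\zeta>0$. Suppose $\epsilon_2(\hat w)\le\zeta/4$ and $\epsilon_1(\hat w)\le c\zeta^2/(d_l\kappa^3)$. Then $J$ has a non-degenerate stationary point within distance $2\epsilon_1(\hat w)/\zeta$ of $\hat w$, with the same number of negative Hessian eigenvalues.
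\end{cor}

\section{Proof Roadmap}
To prove Theorem~\ref{thm:main}, we enclose the centered activations of each layer in ellipsoids. Let $F(s)$ be the logarithm of the Schatten $2/s$ quasi-norm of such an ellipsoid. The degree-$p$ Taylor term of the next layer involves $p$ copies of the ellipsoid. Because of the Frobenius constraint, its coefficient matrix has bounded Schatten $2/p$ quasi-norm. Up to lower-order terms, one layer therefore replaces $F(s)$ by $\max_p pF(s-p)$. Since $\max_p p^{1/p}=3^{1/3}$, a bound of order $g^s$ survives any number of layers. The same argument applies to backpropagated vectors.

Next we compress each layer, keeping the leading forward and backward directions. The output error is then a product of a forward error and a backward error, which is what makes the exponent sharp. The compressed networks have short descriptions, and a bracketing bound gives Theorems~\ref{thm:main} and~\ref{thm:grad}.

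For Theorem~\ref{thm:low}, we realize the extremal case $p=3$. A ternary tree of cubic interactions creates many orthogonal features of tiny amplitude in $O(\log l)$ layers. The remaining layers amplify one linear combination of these features.

\section{Conclusion}
For sigmoid networks of arbitrary width, with polynomial spread and polynomial input dimension $d_0\ge l$, the sample size needed for uniform convergence to a small fixed accuracy is $(r/4)^{(2/3+o(1))l/\log_3l}$. The new bound improves on parameter counting only for very wide networks, and we have not optimized $C_g$. We leave open the sharp rate when $d_0<l$, and the exact exponent when the spread is exponential in $l$.

\begin{thebibliography}{99}\small
\bibitem{ZF} P. Zhou and J. Feng. The landscape of deep learning algorithms. arXiv:1705.07038, 2017.
\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
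\bibitem{BFT} P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
\bibitem{Se} M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
\bibitem{VSS} G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.
\bibitem{MS} R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
\bibitem{NN} J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
\bibitem{Sh} O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
\bibitem{AB} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
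\bibitem{LS} P. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. ICLR, 2020.
\bibitem{Ar} S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
\bibitem{NK} V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. ICLR, 2019.
\bibitem{WM} C. Wei and T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. NeurIPS, 2019.
\bibitem{SAN} T. Suzuki, H. Abe and T. Nishimura. Compression based bound for non-compressed network. ICLR, 2020.
\bibitem{WWZ} H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
\bibitem{MBM} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2018.
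\bibitem{FSS} D. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS, 2018.
\bibitem{ZLJ} Y. Zhang, J. Lee and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.
\bibitem{Mo} B. Moore. Principal component analysis in linear systems. \emph{IEEE Trans. Automat. Control} 26, 1981.
\bibitem{LTR} H. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? \emph{J. Stat. Phys.} 168, 2017.
\bibitem{RT} D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. ICLR, 2018.
\bibitem{CG} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
\bibitem{Zh} N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
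\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix
\section{Structure of the Appendix}
Section~\ref{sec:tools} states the standard results that we use. Section~\ref{sec:lin} proves Theorem~\ref{thm:lin}. Section~\ref{sec:non} states five technical lemmas for sigmoid networks, proves them, and deduces the remaining results.

\section{Notations and Preliminary Tools}\label{sec:tools}
We write $P$ and $P_n$ for population and sample averages, $\BB$ for the closed Euclidean unit ball of the space at hand, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. For a matrix $M$ with singular values $a_k$ and an integer $s\ge1$, let
\[
\|M\|_{(s)}=\Big(\sum_k a_k^{2/s}\Big)^{s/2}.
\]
This is the Schatten $2/s$ quasi-norm, and $\|M\|_{(1)}=\|M\|_F$. It is multiplicative under Kronecker products and does not increase under orthogonal projections. Horn's and Rotfel'd's inequalities give the following.

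\begin{lem}[\cite{Bh}]\label{lem:sch}
We have $\|MN\|_{(s+t)}\le\|M\|_{(s)}\|N\|_{(t)}$ and $\|[M_1,M_2,\dots]\|_{(s)}^{2/s}\le\sum_i\|M_i\|_{(s)}^{2/s}$.
\end{lem}

\begin{lem}[{\cite[Theorems 2.6.7, 2.14.1, 2.14.2, 2.14.5]{VW}}]\label{lem:emp}
(a) If a class $\mathcal G$ has envelope $G$ and $L^2(P)$ bracketing numbers $N_{[\,]}(\epsilon)$, then
\[
\Big\|\sup_{\phi\in\mathcal G}|(P_n-P)\phi|\Big\|_{\psi_1}\le\frac C{\sqrt n}\Big(\|G\|_{\psi_1}+\int_0^\infty\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon\Big).
\]
(b) Over halfspaces $H\subset\RR^N$, $\EE\sup_H|(P_n-P)1_H|^2\le CN/n$.
\end{lem}

\begin{lem}[{\cite[Proposition 2.1]{CG}}]\label{lem:pac}
Fix a probability measure $\pi$ and a measurable family of functions $Y_\theta$. With probability at least $1-\varepsilon$, every probability measure $\pi'$ satisfies
\[
\EE_{\theta\sim\pi'}P_nY_\theta\le\EE_{\theta\sim\pi'}\log Pe^{Y_\theta}+\frac{\mathrm{KL}(\pi'\|\pi)+\log(1/\varepsilon)}n .
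\]
\end{lem}

Finally, let $a,b$ be real with $|b|\le\pi/2$. Since $\operatorname{Re}e^{-a-ib}\ge0$ and $\sigma'(z)=1/(4\cosh^2(z/2))$,
\begin{equation}\label{eq:strip}
|\sigma(a+ib)|\le1,\qquad|\sigma'(a+ib)|\le\frac1{4\cos^2(b/2)}\le\frac12 .
\end{equation}
By Cauchy's estimate, all Taylor coefficients of $\sigma$ and $\sigma'$ at real points lie in $[-1,1]$.

\section{Proofs for Deep Linear Neural Networks}\label{sec:lin}
\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $z=(x/\tau,y/r_y)$, $V=(P_n-P)zz^T$ and $t=\sqrt{(d_*+\log(2/\varepsilon))/n}\le1$. Since $l\ge2$, the product $W^{(l)}\cdots W^{(1)}$ has nuclear norm at most $r^l$. Expanding the loss gives
\[
|\Jn(w)-J(w)|\le(\tfrac12\tau^2r^{2l}+\tau r_yr^l)\|V\|+\tfrac12\big|(P_n-P)\|y\|^2\big| .
\]
Hoeffding's inequality handles the last term, so it suffices to show $\|V\|\le Ct$ with probability at least $1-\varepsilon/2$.

Let $\xi=(\xi_1,\xi_2)$ have independent parts, with $\xi_2\sim\mathcal N(0,I)$. If $d_*<d_0$, take $\xi_1\sim\mathcal N(0,I/d_*)$ and let $\pi$ be the law of $\xi$. Otherwise take $\xi_1$ uniform on $\BB$ and let $\pi$ be the law of $(2\xi_1,\xi_2)$. For $v\in\BB$, the law $\pi_v$ of $\theta=v+\xi$ has $\mathrm{KL}(\pi_v\|\pi)\le2d_*$.

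Under $P\otimes\pi_v$, the variable $\langle z,\theta\rangle$ has sub-Gaussian norm at most $C$. To see this, condition on $z$ for the Gaussian parts of $\xi$, and on $\xi_1$ for the uniform part. Put $Y_\theta=\langle z,\theta\rangle^2-P\langle z,\theta\rangle^2$. Jensen's inequality gives $\EE_{\pi_v}\log Pe^{\lambda Y_\theta}\le C\lambda^2$ for $|\lambda|\le c$. Lemma~\ref{lem:pac} applied to $\pm ctY_\theta$ now gives $|v^TVv+\EE_\xi\xi^TV\xi|\le Ct$ for all $v\in\BB$. Subtracting the case $v=0$ proves the upper bound.

For the lower bound, let $k=\min(d_0,\lfloor r_x^2/\tau^2\rfloor)\ge2$ and $y=0$. Give $x$ independent uniform $\pm\tau$ entries in its first $k$ coordinates, and zeros elsewhere. Rank-one weights show that the supremum is at least $\frac12r^{2l}\|(P_n-P)xx^T\|$. By Khintchine's inequality, the first column of this matrix has $k-1$ entries of mean absolute value at least $\tau^2/\sqrt{2n}$. Its expected norm is therefore at least $\tau^2\sqrt{(k-1)/(2n)}$.
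\end{proof}

\section{Proofs for Deep Nonlinear Neural Networks}\label{sec:non}
\subsection{Technical Lemmas}
In the lemmas we take $d_l=1$. A \emph{layer map} is a map $\Psi$ with coordinates
\[
\Psi(z)_k=\sigma(b_k+\langle w_k,z\rangle)-\sigma(b_k),\qquad\sum_k\|w_k\|^2\le r^2,\quad b_k\in\RR .
\]
It satisfies $\Psi(0)=0$, and its Jacobian satisfies $\|\Psi'(z)\|\le\rho$. The centered activations $h_j=v^{(j)}(x)-v^{(j)}(0)$ obey $h_0=x$ and $h_j=\Psi_j(h_{j-1})$. Here $\Psi_j$ is the layer map given by the rows of $W^{(j)}$ and by $b=u^{(j)}(0)$.

For the first two lemmas, fix $g>3^{1/3}$, $R\ge2$ and $\Theta\ge\max(l,r,d_0,R)$. Put $\beta=rR$ and $A=A_g\log\Theta$, where $A_g$ is a sufficiently large constant depending only on $g$.

\begin{defn}{\bf(Thin sets)}
A set $S$ is $\eta$-thin if for every integer $s\ge1$ there is a matrix $M$ with $\|M\|_{(s)}\le\exp(Ag^s)$ and $S\subset M\BB+\eta\BB$.
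\end{defn}
Thinness passes to subsets, closed convex hulls and multiples by a scalar in $[0,1]$. The ball $\beta\BB\subset\RR^{d_0}$ is $0$-thin, because $\beta d_0^{s/2}\le\exp(Ag^s)$.

\begin{lem}\label{lem:thin}
Let $0<\eta\le1$, let $\Psi$ be a layer map, and let $S,S'$ be $\eta$-thin subsets of balls $\beta\BB$ of the appropriate dimensions. Then $\{\Psi'(z)z':z\in S,z'\in S'\}$ is $\eta/8$-thin. The same holds with $\Psi'(z)^T$ in place of $\Psi'(z)$.
\end{lem}

\begin{lem}\label{lem:cover}
For every integer $s\ge2$ and every $\epsilon\in(0,1]$, there is a family of pairs of functions $(\tilde m,\tilde v)$, of log-cardinality at most
\[
\Theta^{C_gg^s}\rho^{2l/s}\epsilon^{-4/s}\log^3(e/\epsilon),
\]
with the following property. For each $w\in\Omega$, some pair satisfies, for all $\|x\|\le R$,
\[
|\min(m_w(x),R)-\min(\tilde m(x),R)|\le\epsilon,\qquad
|v^{(l)}(x)-\tilde v(x)|\le2\epsilon\ \text{ if }m_w(x)\le R-1 .
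\]
\end{lem}

Let $\Xi(x)=1+\|x\|/(\tau\sqrt{d_0})$. Assumption~\ref{as:x} and Jensen's inequality over the coordinates give $\EE\exp(\|x\|^2/(4\tau^2d_0))\le\sqrt2$. Thus $\Xi$ has sub-Gaussian norm at most $C$. We write $\partial_\Delta$ for the derivative in $w$ along a unit vector $\Delta$.

\begin{lem}\label{lem:der}
Let $w\in\Omega$, $\|\Delta\|=1$, and let $z$ be real with $|z|\le1/(2\kappa\Xi(x))$. Then
\[
m_{w+z\Delta}(x)\le m_w(x)+1,\qquad|\partial_\Delta^kf(w+z\Delta,x,y)|\le C(\kappa\Xi(x))^k\quad(0\le k\le3).
\]
\end{lem}

\begin{lem}\label{lem:U}
For $R\ge1$, let $\chi_w=\min\{1,(R+1-m_w)_+\}$ and $\Theta_R=lrd_0(1+\tau)(1+R)$. For $k\in\{0,1,2\}$, let $U_{k,R}$ be the supremum of $|(P_n-P)\phi|$ over the functions
\[
\phi=\chi_w\kappa^{-k}\partial_\Delta^kf(w,\cdot)\quad\text{and}\quad\phi=(1-\chi_w)\Xi^k\qquad(w\in\Omega,\ \|\Delta\|=1).
\]
Then $\|U_{k,R}\|_{\psi_1}\le\Theta_R^{C_gg^s}\rho^{l/s}/\sqrt n$ for all $g>3^{1/3}$ and all integers $s\ge1$.
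\end{lem}

\begin{lem}\label{lem:tanh}
Let $1<\rho_2<\rho_1<\rho$.

(a) Consider a network $t^{(1)}=\tanh(A_1x)$, $t^{(j)}=\tanh(A_jt^{(j-1)}+b_j)$ with $\|A_j\|_F\le\rho_1$. After adding enough hidden units of constant value $1/2$, some $w\in\Omega$ has $v^{(j)}=(1+t^{(j)})/2$ on the original units. The number added can be chosen in terms of $\rho$, $\rho_1$, the widths and a bound on the biases.

(b) There is $u_*\in(0,1)$, depending only on $\rho_1$ and $\rho_2$, such that the $k$-fold iterate $\psi$ of $u\mapsto\tanh(\rho_1u)$ satisfies $\psi(u)\ge\min(\rho_2^ku,u_*)$ for $u\ge0$. Moreover, $\psi$ is odd, increasing, and concave on $[0,\infty)$.
\end{lem}

\subsection{Proofs of Technical Lemmas}
\subsubsection{Proof of Lemma~\ref{lem:thin}}
\begin{proof}
Let $e_k$ be the standard basis vectors. Put $Q_k=e_kw_k^T$ in the first case and $Q_k=w_ke_k^T$ in the second. We must enclose the vectors
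\[
\zeta=\sum_k\sigma'(b_k+\langle w_k,z\rangle)Q_kz',
\]
all of which have norm at most $r\beta$.

\textbf{Step 1. Expand the light neurons.} Put $\theta=1/(200r\beta)$. Call $k$ heavy if $\|w_k\|>\theta$, and light otherwise. By~\eqref{eq:strip}, the light neurons contribute $\sum_{p\ge1}T_p(z^{\otimes(p-1)}\otimes z')$ to $\zeta$, where
\[
T_p=\sum_{k\text{ light}}c_{k,p}\,(w_k^{\otimes(p-1)})^T\otimes Q_k,\qquad|c_{k,p}|\le1 .
\]
The summands have rank at most one and norm at most $\|w_k\|^p$. They occupy disjoint rows in the first case and disjoint columns in the second. Lemma~\ref{lem:sch} gives
\begin{equation}\label{eq:Tp}
\|T_p\|_{(s)}\le\Big(\sum_{k\text{ light}}\|w_k\|^{2p/s}\Big)^{s/2}\le r^s\theta^{p-s}\qquad(1\le s\le p).
\end{equation}
Let $E$ be spanned by the ranges of the heavy $Q_k$ and by the left singular vectors of $T_1$ with singular value above $\theta$. Then $\dim E\le2r^2/\theta^2$. If $\Pi$ projects onto $E^\perp$, then $\|\Pi T_1\|\le\theta$ and
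\[
\zeta=(I-\Pi)\zeta+\sum_{p\ge1}\Pi T_p(z^{\otimes(p-1)}\otimes z').
\]

\textbf{Step 2. Enclose each term.} Fix $s$. The first term lies in $N_0\BB$, where $N_0=r\beta(I-\Pi)$ and $\|N_0\|_{(s)}\le r\beta(2r^2/\theta^2)^{s/2}$.

For $p\ge s$, the $p$-th term lies in $N_p\BB$ with $N_p=\beta^p\Pi T_p$. By~\eqref{eq:Tp}, $\|N_p\|_{(s)}\le(r/\theta)^s4^{-p}$.

For $1\le p<s$, take matrices $M,M'$ that witness the thinness of $S,S'$ at index $s-p$. Replace $z,z'$ in the $p$-th term by points of $M\BB,M'\BB$ within distance $\eta$. This changes the tensor by at most $p(2\beta)^{p-1}\eta$. The total change over all such $p$ is at most
\[
\theta\eta+r\eta\sum_{p\ge2}p(2\beta\theta)^{p-1}\le\eta/8 .
\]
The modified term lies in $N_p\BB$ with $N_p=\Pi T_p(M^{\otimes(p-1)}\otimes M')$. Put $\alpha=\max_{p\in\mathbb N}pg^{-p}$. Then $\alpha<1$, since $p^{1/p}\le3^{1/3}<g$ for every positive integer $p$. Lemma~\ref{lem:sch} and~\eqref{eq:Tp} give
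\[
\|N_p\|_{(s)}\le\|T_p\|_{(p)}\exp(pAg^{s-p})\le r^s\exp(\alpha Ag^s).
\]

\textbf{Step 3. Add the ellipsoids.} In all three cases, $\|N_p\|_{(s)}\le4^{-p}\Theta^{Cs}\exp(\alpha Ag^s)$. The sum $\sum_{p\ge0}N_p\BB$ lies in the image of the unit ball under $[2N_0,4N_1,8N_2,\dots]$. That image equals $N\BB$, where $N=(\sum_p4^{p+1}N_pN_p^T)^{1/2}$. Since $\sum_{p\ge0}4^{-p/s}\le2s$, Lemma~\ref{lem:sch} gives
\[
\|N\|_{(s)}\le2(2s)^{s/2}\Theta^{Cs}\exp(\alpha Ag^s).
\]
This is at most $\exp(Ag^s)$ for every $s$ once $(1-\alpha)A_g\ge C\sup_s s^2g^{-s}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
Write $K$ for factors of the form $\Theta^{C_gg^s}$, with $C_g$ allowed to grow from line to line. Put $q=2/s\le1$ and $Z=\exp(qAg^s)$. Then $Z^{2s}\le K$ and $\Theta^{Cs^2}\le K$. Let $\nu_*$ be the least positive integer for which $\eta=2^{-\nu_*}$ satisfies
\begin{equation}\label{eq:eta}
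2l\rho^l\beta\nu_*\eta^2\le\epsilon^2 .
\end{equation}
Then $\nu_*\le K\log(e/\epsilon)$ and $\eta^{-2}\le K\nu_*\rho^l/\epsilon^2$.

Keeping the singular directions above a level $t>0$ shows that
\begin{equation}\label{eq:width}
\text{an $\eta'$-thin set lies within $t+\eta'$ of a subspace of dimension at most $Zt^{-q}$.}
\end{equation}
Fix $w\in\Omega$. We construct a surrogate network with a short description.

\textbf{Step 1. Define forward and backward sets.} Let $S_0=\beta\BB$ and, for $1\le j\le l$,
\[
X_j=\conv\{\Psi_j'(z)z':z,z'\in S_{j-1}\},\qquad S_j=(X_j+\tfrac\eta2\BB)\cap\beta\BB .
\]
For $1\le i\le l$, let $Y_i^i=S_i$ and
\[
Y^i_{j-1}=\conv\{\rho^{-1}\Psi_j'(z)^Tz':z\in S_{j-1},\ z'\in Y_j^i\}\qquad(2\le j\le i).
\]
All these sets are convex and symmetric, and $Y_j^i\subset\beta\BB$. By Lemma~\ref{lem:thin} and induction, $X_j$ is $\eta/8$-thin, while $S_j$ and $Y_j^i$ are $\eta$-thin. Also $\Psi_j(S_{j-1})\subset X_j$, because $\Psi_j(z)=\int_0^1\Psi_j'(tz)z\,dt$.

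\textbf{Step 2. Choose subspaces and coordinates.} For $j\ge1$ and $0\le\nu\le\nu_*$, use~\eqref{eq:width} to choose a subspace $F_{j,\nu}$ such that
\[
\dim F_{j,\nu}\le lZ(2^\nu\eta)^{-q},\qquad Y_j^i\subset F_{j,\nu}+2^{\nu+1}\eta\BB\quad\text{for all }i\ge j .
\]
The set $X_j$ lies within $\eta/4$ of a subspace of dimension at most $8Z\eta^{-q}$. For $1\le j<l$, let $E_j$ be the sum of this subspace and all the $F_{j,\nu}$. Let $E_0=\RR^{d_0}$ and $E_l=\RR$. Since $\sum_\nu2^{-\nu q}\le2s$ and $d_0\le Z$, in all cases $\dim E_j\le4slZ\eta^{-q}$.

For $1\le j<l$, let $\Pi$ project onto $E_j$, and let $M$ witness the thinness of $S_j$ at index $s$. Then $S_j\cap E_j$ lies in the ellipsoid $\sqrt2[\Pi M,\eta\Pi]\BB$. We use its principal axes as an orthonormal basis of $E_j$. By Lemma~\ref{lem:sch}, its semiaxes $a_k>0$ satisfy
\begin{equation}\label{eq:axes}
\sum_k(z_k/a_k)^2\le1\quad(z\in S_j\cap E_j),\qquad\sum_ka_k^q\le10slZ .
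\end{equation}
In $E_0$ and $E_l$ we use the standard bases. Then~\eqref{eq:axes} holds for $j=0$ with $a_k=\beta$.

\textbf{Step 3. Compress one layer.} Fix $j\ge1$ and let $z\in S_{j-1}\cap E_{j-1}$. Now call a neuron heavy if $\|w_k\|>\theta:=\eta^{q/2}/(4r\beta^2)$. There are at most $K\eta^{-q}$ heavy neurons. Let $\Psi^{\rm h}$ be their contribution to $\Psi_j$.

The other neurons contribute a Taylor series $\sum_{p\ge1}T_pz^{\otimes p}$ with $\|T_p\|_F\le r\theta^{p-1}$, as in~\eqref{eq:Tp}. The terms of degree above $2s$ have total norm at most $2r\beta(\theta\beta)^{2s}\le\eta^2/16$. Write the other terms as $\sum_\omega z_\omega T_\omega$. Here $\omega$ runs over words of length $1,\dots,2s$ in the basis indices of $E_{j-1}$, and $z_\omega$ is the corresponding product of coordinates. Define $a_\omega$ in the same way. Then~\eqref{eq:axes} gives
\[
\sum_\omega(z_\omega/a_\omega)^2\le2s,\qquad\sum_\omega a_\omega^q\le2s(10slZ)^{2s}\le K,
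\]
and the coefficient vectors satisfy $\sum_\omega\|T_\omega\|^2\le4r^2$.

With $a=\eta/(32r\sqrt{2s})$, split the words into the sets
\[
I_0=\{\omega:a_\omega>a\},\qquad I_\nu=\{\omega:2^{-\nu}a<a_\omega\le2^{1-\nu}a\}\quad(\nu\ge1).
\]
Let $G_\nu(z)=\sum_{\omega\in I_\nu}z_\omega T_\omega$. The preceding bounds and Cauchy--Schwarz give
\begin{equation}\label{eq:blocks}
|I_\nu|\le K(2^{-\nu}\eta)^{-q}\quad(\nu\ge0),\qquad\|G_\nu(z)\|\le2^{-\nu}\eta/8\quad(\nu\ge1).
\end{equation}
In particular, the blocks with $\nu>\nu_*$ have total norm at most $\eta^2/8$. Let $Q_0$ project onto $E_j$, and let $Q_\nu$ project onto $F_{j,\nu}$ for $\nu\ge1$. Our surrogate, before rounding, is
\begin{equation}\label{eq:sur}
Q_0\Psi^{\rm h}+\sum_{\nu=0}^{\nu_*}Q_\nu G_\nu:\ E_{j-1}\to E_j .
\end{equation}

\textbf{Step 4. Count descriptions.} In the chosen bases, the map~\eqref{eq:sur} is determined by the dimensions involved and the following data:
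\begin{itemize}
\item for each heavy neuron, the projection of $w_k$ onto $E_{j-1}$, the vector $Q_0e_k$ and the bias $b_k$;
\item for each $\nu\le\nu_*$, the list $I_\nu$, an orthonormal basis of the range of $Q_\nu$, and the coefficients of $Q_\nu G_\nu$ in that basis.
\end{itemize}
The number of coefficients in block $\nu$ is
\[
\operatorname{rank}(Q_\nu)\,|I_\nu|\le K(2^\nu\eta)^{-q}(2^{-\nu}\eta)^{-q}=K\eta^{-2q}.
\]
Each list, each basis and the heavy-neuron data also have at most $K\eta^{-2q}$ entries. The embeddings of the $E_j$ in the original layers are not recorded.

All real entries other than the biases are bounded by $2r$. Clip the biases to $[-B,B]$, with $B=r\beta+C\log(K/\eta)$. On $\beta\BB$, an affected neuron has absolute value at most $e^{r\beta-B}$ both before and after clipping. On the same ball, all monomials are bounded by $\beta^{2s}\le K$, so~\eqref{eq:sur} is $(K/\eta)^C$-Lipschitz in its real entries. We can therefore round each entry to $C\log(K/\eta)$ bits so that clipping and rounding together change the map by at most $\eta^2/16$.

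Call the rounded map $\tilde\Psi_j$. Record also a number $v_*$ within $\epsilon$ of $v^{(l)}(0)$. The length of the whole description, over all layers, is at most
\[
K\nu_*^2\eta^{-2q}\le K\rho^{2l/s}\epsilon^{-4/s}\log^3(e/\epsilon).
\]
Set $\tilde h_0=x$ and $\tilde h_j=\tilde\Psi_j(\tilde h_{j-1})$. The description determines the functions $\tilde m=\max_{j\ge1}\|\tilde h_j\|$ and $\tilde v=v_*+\tilde h_l$.

\textbf{Step 5. Bound the error of one layer.} For $z\in S_{j-1}\cap E_{j-1}$,
\[
\xi:=\Psi_j(z)-\tilde\Psi_j(z)=(I-Q_0)\Psi_j(z)+\sum_{\nu=1}^{\nu_*}(Q_0-Q_\nu)G_\nu(z)+\xi',\qquad\|\xi'\|\le\eta^2/4 .
\]
The first term has norm at most $\eta/4$, since $\Psi_j(z)\in X_j$. Each $Q_0-Q_\nu$ is an orthogonal projection. For $\lambda\in Y_j^i$ we have $\|(I-Q_0)\lambda\|\le2\eta$ and $\|(Q_0-Q_\nu)\lambda\|\le2^{\nu+1}\eta$. Together with~\eqref{eq:blocks}, this gives
\begin{equation}\label{eq:err}
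\|\xi\|\le\frac\eta2,\qquad|\langle\lambda,\xi\rangle|\le\eta^2\Big(\frac12+\frac{\nu_*}4+\frac\beta4\Big)\le\beta\nu_*\eta^2 .
\end{equation}

\textbf{Step 6. Propagate the errors.} Suppose $\|h_j\|,\|\tilde h_j\|\le R$ for all $0\le j<i$. We claim that $\|h_i-\tilde h_i\|\le\epsilon$.

By induction on $j\le i$, both $h_j$ and $\tilde h_j$ lie in $X_j+\frac\eta2\BB$ and have norm at most $\rho R+1\le\beta$. Hence both lie in $S_j$. Let $\bar\Psi_j'$ be the average of $\Psi_j'$ over the segment from $\tilde h_{j-1}$ to $h_{j-1}$, which lies in $S_{j-1}$. Then
\[
h_j-\tilde h_j=\bar\Psi_j'(h_{j-1}-\tilde h_{j-1})+\xi_j,\qquad\xi_j=(\Psi_j-\tilde\Psi_j)(\tilde h_{j-1}).
\]
Put $\lambda_i=(h_i-\tilde h_i)/2\in S_i$ and $\lambda_{j-1}=\rho^{-1}(\bar\Psi_j')^T\lambda_j$. Then $\lambda_j\in Y_j^i$ for $1\le j\le i$. By~\eqref{eq:err} and~\eqref{eq:eta},
\[
\|h_i-\tilde h_i\|^2=2\sum_{j=1}^i\rho^{i-j}\langle\lambda_j,\xi_j\rangle\le2l\rho^l\beta\nu_*\eta^2\le\epsilon^2 .
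\]

Now let $\|x\|\le R$. If neither trajectory leaves $R\BB$, the claim gives both assertions of the lemma. Otherwise apply it at the first layer where one of them leaves. It shows that $m_w(x)$ and $\tilde m(x)$ both exceed $R-\epsilon$. The first assertion then holds, and the second is vacuous.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:der}}
\begin{proof}
Allow complex $z$ with $|z|\le1/(\kappa\Xi(x))$, and note that $\kappa\Xi(x)\ge8l^2\rho^l(\sqrt{c_d}+\|x\|)$. Let $\gamma_j$ be the norm of the change in $u^{(j)}$ when $w$ is replaced by $w+z\Delta$, and let $\gamma_0=0$. By~\eqref{eq:strip}, $|\sigma'|\le(1+1/l)/4$ within distance $1/l$ of the real axis. So, as long as $\gamma_{j-1}\le1/l$,
\[
\gamma_j\le\rho(1+1/l)^2\gamma_{j-1}+|z|(\sqrt{c_d}+\|x\|).
\]
Induction gives $\gamma_j\le e^2l\rho^l/(8l^2\rho^l)\le1/l$ for all $j$. Using this at the inputs $x$ and $0$ proves the bound on the spread. It also shows that $z\mapsto\frac12(v^{(l)}-y)^2$ is holomorphic and bounded by $2$ on the disc. Cauchy's estimate gives the derivative bounds.
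\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:U}}
\begin{proof}
We may assume $s\ge12$, since the smaller values follow from $s=12$ by enlarging $C_g$. Fix $g_1\in(3^{1/3},g)$. By Lemma~\ref{lem:der}, the class has envelope $C\Xi^k$, whose $\psi_1$ norm is at most $C$. Given $\epsilon\in(0,1]$, choose $t=C\sqrt{\log(e/\epsilon)}\ge1$ so that $P\Xi^41_{\{\Xi>t\}}\le\epsilon^2$. Let $z=\epsilon/(4\kappa t^3)$.

On $\{\Xi\le t\}$, Lemma~\ref{lem:der} and Taylor's formula show that $\kappa^{-k}\partial_\Delta^kf(w,\cdot)$ is within $C\epsilon$ of
\begin{equation}\label{eq:fd}
(\kappa z)^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki f(w+iz\Delta,\cdot).
\end{equation}
The networks $w+iz\Delta$ have layer norms at most $r+1/l$, which changes $\rho^l$ by a factor of at most $e$. Their spread is at most $R+2$ wherever $\chi_w>0$ and $\Xi\le t$.

Apply Lemma~\ref{lem:cover} to each of them, with base $g_1$, radius $R+3+\tau\sqrt{d_0}\,t$ and accuracy $\epsilon(\kappa z)^2=\epsilon^3/(16t^6)$. Substitute the surrogate outputs into~\eqref{eq:fd} and clip the result to the envelope. Substitute the surrogate spread of $w$ into $\chi_w$. This approximates both kinds of functions $\phi$ within $C\epsilon$ on $\{\Xi\le t\}$. Off this set we bracket by the envelope. Absorbing logarithms into powers of $t$, we obtain
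\[
\log N_{[\,]}(C\epsilon)\le(\Theta_Rt)^{C_{g_1}g_1^s}\rho^{2l/s}\epsilon^{-12/s}.
\]
For $B\ge1$ we have $\int_0^1\log^B(e/\epsilon)\,\epsilon^{-1/2}d\epsilon\le(CB)^B$. Hence Lemma~\ref{lem:emp}(a) gives
\[
\|U_{k,R}\|_{\psi_1}\le\Theta_R^{C_{g_1}sg_1^s}\rho^{l/s}/\sqrt n .
\]
Finally, $sg_1^s\le C_gg^s$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:tanh}}
\begin{proof}
(a) Recall that $\sigma(2u)=(1+\tanh u)/2$. Add $k$ units with zero incoming weights to each hidden layer. On the rows of the original units, put
\[
W^{(1)}=2A_1,\qquad W^{(j)}=\big[\,4A_j,\ \tfrac4k(b_j-A_j\mathbf1)\mathbf1^T\big]\quad(j\ge2),
\]
where $\mathbf1$ is an all-ones vector. Then $u^{(j)}=2(A_jt^{(j-1)}+b_j)$. Moreover, $\|W^{(j)}\|_F^2\le16\rho_1^2+16\|b_j-A_j\mathbf1\|^2/k\le r^2$ for large $k$.

(b) Choose $u_*$ so that $\tanh(\rho_1u)\ge\rho_2u$ on $[0,u_*]$. Then $\tanh(\rho_1u)\ge\min(\rho_2u,u_*)$ for all $u\ge0$, and we iterate. The other properties are preserved by composition.
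\end{proof}

\subsection{Proofs of Main Theorems}
\subsubsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:grad}}
\begin{proof}
First let $d_l=1$. Put $\phi=\kappa^{-k}\partial_\Delta^kf(w,\cdot)$, with $k\in\{0,1,2\}$.

\textbf{Step 1. The second entry of $D(w)$.} Given $w$, let $i\ge0$ be the least integer with $R=2^i\ge\hat m_n(w)$. Then $\Theta_R\le2\Theta(w)$, and $\chi_w=1$ on the sample. Since $|\phi|\le C\Xi^k$ and $P_n(1-\chi_w)\Xi^k=0$,
\[
|(P_n-P)\phi|\le|(P_n-P)\chi_w\phi|+C(P-P_n)(1-\chi_w)\Xi^k\le CU_{k,R}.
\]
For $k=0$, the functions in Lemma~\ref{lem:U} take values in $[0,1]$. McDiarmid's inequality and a union bound show that, with probability at least $1-\varepsilon/2$,
\[
U_{0,2^i}\le\EE U_{0,2^i}+C\sqrt{(i+\log(2/\varepsilon))/n}\qquad\text{for all }i\ge0 .
\]
For $k=1,2$, the sub-exponential tail bound similarly gives $U_{k,2^i}\le C(i+1)\log(2/\varepsilon)\|U_{k,2^i}\|_{\psi_1}$ for all $i$. Now use Lemma~\ref{lem:U} with the best $s$, and absorb $i+1\le C\Theta(w)$ into the power of $\Theta(w)$. For $k=1,2$, take the supremum over $\Delta$.

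\textbf{Step 2. The first entry of $D(w)$.} The set $\Omega$ is convex and has radius $r\sqrt l\le\kappa$. By Lemma~\ref{lem:der} and polarization, $\phi$ is $C\kappa\Xi^3$-Lipschitz in $(w,\Delta)$. A net of parameters gives $\log N_{[\,]}(\epsilon)\le2d\log(C\kappa^2/\epsilon)$ for $\epsilon\le1$. Lemma~\ref{lem:emp}(a) then bounds the $\psi_1$ norm of the supremum by $C\sqrt{d\log\kappa/n}$. We apply the same tail bounds as in Step 1.

\textbf{Step 3. Several outputs.} In general, the loss is a sum of $d_l$ losses of scalar-output subnetworks. Their sizes and spreads are at most those of the full network. Apply the tail bounds to the average of the $d_l$ corresponding suprema. This average obeys the same bounds on its differences and on its $\psi_1$ norm.
\end{proof}

\subsubsection{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:stat}}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
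Choose $g$ with $\log_3g=1/3+\delta/2$. Let $t=l/\Lambda\to\infty$ and $s=\lfloor\log_g(t/\log^2t)\rfloor$. Then $C_gg^s\Lambda=o(l/\log t)$ and $1/s=(1/3+\delta/2+o(1))/\log_3t$. Substitute into Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $H=\nabla^2\Jn(\hat w)$. Lemma~\ref{lem:der} gives $\zeta\le\|\nabla^2J(\hat w)\|+\zeta/4\le Cd_l\kappa^2+\zeta/4$. For small $c$, the radius $2\epsilon_1/\zeta$ is therefore at most $1/l$. Consider the closed ball of this radius about $\hat w$. Lemma~\ref{lem:der}, with $r+1/l$ in place of $r$, shows that $\nabla^2J$ is $Cd_l\kappa^3$-Lipschitz there. Hence $\|\nabla^2J-H\|\le\zeta/2$ on the ball.

The map $w\mapsto w-H^{-1}\nabla J(w)$ is thus a $1/2$-contraction on the ball, and it moves the center by at most $\epsilon_1/\zeta$. So it has a fixed point there, which is stationary for $J$. Weyl's inequality gives the assertion on the eigenvalues.
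\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
Asymptotic notation refers to $l\to\infty$ with $r,\tau,\delta$ fixed. By Lemma~\ref{lem:tanh}, with $\rho_1=\rho^{1-\delta/2}$ and $\rho_2=\rho^{1-\delta}$, it suffices to construct tanh networks.

\textbf{Step 1. Choose the parameters.} Put
\[
T=\log_3(l/\log d_0),\qquad H=(\tfrac23-\delta)\frac{l\log\rho}T,\qquad B=\log(d_0/H).
\]
Then $T\to\infty$ and $H=o(l)$, so $B\to\infty$. Also $H/B\ge H/\log d_0\to\infty$. Let $p=3^L$ be the least power of $3$ with $p\ge H/B$, and set $M=\lfloor e^{H/p}\rfloor$ and $N=M^p$. Since $B/3<H/p\le B$, for large $l$ we have
\begin{equation}\label{eq:par}
L,M\to\infty,\qquad pM\le d_0,\qquad\log N=(1-o(1))H,\qquad p=o(H),\qquad L\le(1+o(1))T .
\end{equation}
To check the last bound, note that if $d_0\ge l^2$, then $B\ge\frac12\log d_0$ and $L\le T+2$. Otherwise $T\sim\log_3l\ge L$.

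\textbf{Step 2. Build orthogonal features.} Define
\[
G(a,b,c)=\frac14\sum_{s,t=\pm1}st\tanh(a+sb+tc)=\frac18\int_{-a}^a\int_{-b}^b\int_{-c}^c\tanh'''(u_1+u_2+u_3)\,du_3\,du_2\,du_1 .
\]
This function is odd in each argument. Since $-2\le\tanh'''\le-1$ on $[-\frac14,\frac14]$,
\begin{equation}\label{eq:G}
|abc|\le|G(a,b,c)|\le2|abc|\qquad\text{if }|a|+|b|+|c|\le\tfrac14 .
\end{equation}
Let $\theta_j=\frac1{12}(pM^{3^j})^{-1/2}$ for $0\le j\le L$. Arrange $pM$ input coordinates as $x_{i,k}$, in $p$ groups of size $M$. The features of level $0$ are $\tanh(\theta_0x_{i,k})$. To form level $j$, merge the groups in threes. For each choice of features $a,b,c$, one from each merged group, create the feature $G(\theta_ja,\theta_jb,\theta_jc)$.

Each group of level $j$ has $M^{3^j}$ features. Each feature is bounded by $1$ and is a linear functional of layer $j+1$ of norm at most $1$. Different groups use disjoint units. So layer $j+1$ has at most $4pM^{3^j}$ units, each with weight norm at most $\sqrt3\theta_j$, and its Frobenius norm is at most $1$.

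At level $L$ we obtain features $\phi_\alpha$, indexed by $\alpha\in\{1,\dots,M\}^p$. Each is the same function of its variables $x_{1,\alpha_1},\dots,x_{p,\alpha_p}$, and is odd in each of them. Hence the features are orthogonal in $L^2(P)$ and have a common norm $\mu$. As $p$ is odd, $\phi(-x)=-\phi(x)$. Use~\eqref{eq:G} together with $\theta_0|\tanh u|\le|\tanh(\theta_0u)|\le\theta_0|u|$ to get
\[
\gamma\prod_{i}|\tanh x_{i,\alpha_i}|\le|\phi_\alpha(x)|\le2^p\gamma\prod_i|x_{i,\alpha_i}|,\qquad\gamma=\theta_0^p\prod_{j=1}^L\theta_j^{3^{L-j+1}} .
\]
Thus $\mu=\gamma e^{O(p)}$, and $\log(1/\gamma)=\frac{3L+1}2\log N+O(pL)$. By~\eqref{eq:par}, $\log(N^{3/2}/\mu)\le(1-\frac32\delta+o(1))l\log\rho$. For large $l$ it follows that
\begin{equation}\label{eq:amp}
\rho_2^{\,l-L-1}\mu N^{-3/2}\ge1 .
\end{equation}

The vector $\varphi=\phi/\mu$ has identity covariance. The AM--GM inequality over $\alpha$ gives
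\[
\|\varphi(x)\|^2\ge Ne^{-O(p)}\exp\Big(\frac2M\sum_{i,k}\log|\tanh x_{i,k}|\Big).
\]
Since $\EE\log(1/|\tanh x_{1,1}|)<\infty$, Markov's inequality yields a number $N'=Ne^{-O(p)}=e^{(1-o(1))H}$ such that $\Pro(\|\varphi(x)\|^2\ge N')\ge1/2$.

\textbf{Step 3. Amplify.} Let $\psi$ be the iterate in Lemma~\ref{lem:tanh}(b) with $k=l-L-1$, and let $F_a(x)=\psi(\langle a,\phi(x)\rangle)$ for $a\in\RR^N$. By oddness, $PF_a=0$. For $\|a\|\le1$, the function $(1+F_a)/2$ is the output of a network in $\Omega$. Let $\Omega'$ consist of these networks.

Their spread is at most $\sqrt{d_0}$. Indeed, all tanh layers vanish at $x=0$, the first has at most $d_0$ units, the next $L$ do not increase the norm, and the others are scalar. The losses for $a$ and $-a$ differ by $F_a/2$, so
\begin{equation}\label{eq:red}
\sup_{\Omega'}|\Jn-J|\ge\tfrac14\sup_{\|a\|\le1}P_nF_a .
\end{equation}
Averaging over leave-one-out samples shows that the expectation of the right side is nonincreasing in $n$. At the cost of a constant, we may therefore assume that $n$ is odd.

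\textbf{Step 4. Correlate with the sample.} Write $\varphi_i$ for the value of $\varphi$ at the $i$-th sample, and let $\hat a=N^{-3/2}n^{-1/2}\sum_i\varphi_i$. Then $\Pro(\|\hat a\|>1)\le\EE\|\hat a\|^2=N^{-2}$. Condition on the first sample, and put
\[
b=\|\varphi_1\|^2,\qquad\varsigma=\sqrt n\|\varphi_1\|,\qquad V=\sum_{i\ge2}\langle\varphi_i,\varphi_1\rangle,\qquad\bar\psi(u)=\psi(\mu N^{-3/2}n^{-1/2}u).
\]
Then $F_{\hat a}(x_1)=\bar\psi(b+V)$. By symmetry, $V$ has the law of $V'-V''$, where $V',V''$ are i.i.d.\ and centered, with variance at most $\varsigma^2/2$. In particular, $\Pro(|V'|\le\varsigma)\ge1/2$. For $0<u\le\varsigma$, split $[-\varsigma,\varsigma]$ into at most $3\varsigma/u$ intervals of length at most $u$. By Cauchy--Schwarz, $V'$ and $V''$ fall in the same interval with probability at least $u/(12\varsigma)$. Hence $\Pro(|V|\le u)\ge u/(12\varsigma)$.

The function $\Gamma(u)=\bar\psi(u+b)-\bar\psi(u-b)$ is nonnegative and even. It is nonincreasing on $[0,\infty)$, because $\bar\psi'$ is even and nonincreasing there. Integrating over its level sets gives
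\[
\EE[F_{\hat a}(x_1)\mid x_1]=\tfrac12\EE[\Gamma(V)\mid x_1]\ge\frac1{24\varsigma}\int_0^\varsigma\Gamma=\frac1{24\varsigma}\int_{|\varsigma-b|}^{\varsigma+b}\bar\psi\ge\frac{\bar\psi(\varsigma)}{24}\min\Big(1,\frac b\varsigma\Big).
\]
When $b\ge N'\ge1$, inequality~\eqref{eq:amp} gives $\bar\psi(\varsigma)\ge u_*$. Since the samples are exchangeable,
\[
\EE P_nF_{\hat a}\ge\frac{u_*}{48}\min\big(1,\sqrt{N'/n}\big).
\]

\textbf{Step 5. Impose the norm constraint.} The superlevel sets of $F_a$ are halfspaces in $\phi(x)$. Lemma~\ref{lem:emp}(b) therefore gives $\EE\sup_{a\in\RR^N}|P_nF_a|^2\le CN/n$. By Cauchy--Schwarz, the event $\|\hat a\|>1$ contributes at most $C/\sqrt{Nn}$ to $\EE P_nF_{\hat a}$. For large $l$, this is at most half of the last lower bound, whatever $n$ is. The supremum in~\eqref{eq:red} is nonnegative, so its expectation is at least $\frac{u_*}{96}\min(1,\sqrt{N'/n})$. Finally, $\sqrt{N'}\ge\rho^{(1/3-\delta)l/T}$ for large $l$.
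\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:spread}}
\begin{proof}
Use Lemma~\ref{lem:tanh} with $\rho_1=\rho^{0.95}$ and $\rho_2=\rho^{0.9}$, and let $N=\rho^{l/10}$. For large $l$, with probability at least $1/2$, the samples lie in $[-N,N]$ and are at least $N^{-3}$ apart. On this event, order them increasingly and put $s_i=2y_i-1$.

Give the first $\lfloor l/2\rfloor$ tanh layers $k$ units each, with $A_1=k^{-1/2}\mathbf1$ and $A_j=\rho_1\mathbf1\mathbf1^T/k$. As $k\to\infty$, the unit functional $k^{-1/2}\mathbf1^T$ of the last of these layers converges to $\gamma x$ uniformly on $[-N,N]$, where $\gamma=\rho_1^{\lfloor l/2\rfloor-1}$. A further layer of Frobenius norm $1$ can thus approximate the $n$ functions
\[
t_i(x)=\tanh\big(\gamma n^{-1/2}(x-x_i+N^{-3}/2)\big)
\]
arbitrarily well on $[-N,N]$. Its biases are bounded by $\gamma(N+1)$. For large $l$ we have $\gamma n^{-1/2}N^{-3}/2\ge N$. So for large $k$, the value of its $i$-th unit at $x_j$ is within $1/(2n)$ of $\operatorname{sign}(j-i+\frac12)$.

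Let $a_1=(s_1+s_n)/2$ and $a_i=(s_i-s_{i-1})/2$ for $i\ge2$. Then $|a_i|\le1$ and $\sum_ia_i\operatorname{sign}(j-i+\frac12)=s_j$. At $x_j$, the functional $a/\sqrt n$ of this layer therefore has sign $s_j$ and absolute value at least $1/(2\sqrt n)$. The remaining layers amplify this value to at least $u_*$. The corresponding sigmoid network has $\Jn\le(1-u_*)^2/8$, whereas $J\ge1/8$ for every network.
\end{proof}

\end{document}
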